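# How Often Can a Fleet Be Redeployed? The Price of Not Knowing Whether Vessel Context Matters

Claude

*Autonomous unpublished manuscript*

***Abstract*—In contextual path planning, a bandit algorithm selects a path for each vessel while a data center periodically changes which vessels are sent. We ask how often this can happen before the planner must know whether the vessel context matters. We consider $n$ voyages whose mean feedback is Lipschitz in a $d$-dimensional context and a $b$-dimensional path, with contexts chosen by a worst-case dispatcher once every $\tau$ voyages. For every $\tau$, we prove a lower bound on the tradeoff between regret on context-free instances and regret on general instances. A planner that knows $\tau$ matches it, up to logarithmic factors, for two paths ($b=0$), for $b\ge d$, and for sufficiently short intervals in all dimensions. With two paths, both minimax rates are attainable together, up to logarithmic factors, if and only if the number of redeployments is $\tilde O(n^{\min\{d,4\}/(2d+4)})$. For $b\ge d$, the threshold is $n^{b/(d+b+2)}$. For $1\le b<d$, we bound the threshold from both sides but do not determine it.**

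***Index Terms*—Contextual multiarmed bandit, limited adaptivity, maritime path planning, model selection.**

## I. Introduction

Learning good paths from voyage feedback can be treated as a contextual bandit problem. Zhou *et al.* [1] do so by searching a tree of ocean subdomains in each part of a vessel context space. Two features of their system lead to our question. First, the planner is not given the Lipschitz constant of the context, and it is evaluated both with and without context. Second, a predecision step reviews the feedback at fixed intervals and changes which vessels are sent. The contexts are therefore neither fixed in advance nor chosen anew in every round.

When the smoothness is known, this interval does not affect the minimax rate [2], [3]. However, separating the vessels wastes voyages if they all behave alike, and pooling them can cause linear regret if they do not. *How often can the fleet be redeployed before no planner is optimal in both cases?*

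For linear feedback and random contexts, Chatterji *et al.* [4], Foster *et al.* [5], and Muthukumar and Krishnamurthy [6] run a simple model until a test rejects it. We use the same template. For nonparametric feedback, Gur *et al.* [7] showed that adapting to unknown smoothness can be impossible under a margin condition. Their contexts are random, and we impose no margin condition.

For adaptive contexts, corralling [8] gives a general tradeoff. The closest earlier work is by Marinov and Zimmert [9], who proved a matching lower bound using an adversary that leaves a context once it has been explored. That bound requires low regret against the simple class even on instances outside it. We require the smaller regret only when the context is truly irrelevant, so the planner may test for this. Qian and Wei [10] separated oblivious and adaptive adversaries for simultaneous static and dynamic regret with deterministic losses. None of these works treats an adversary that adapts at a prescribed interval.

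Our contributions are the following.

1) We prove a lower bound for every interval $\tau$. Its dispatcher sends vessels to contexts where the posterior mean of the contextual effect is zero.
2) We give a tree-based planner that matches the bound, up to logarithms, for two paths and for $b\ge d$. For short intervals it matches the bound in all dimensions, which shows that testing then gains nothing over corralling.
3) In the first two cases, we find the number of redeployments that can be tolerated without loss. For two paths, it is largest at $d=4$, where it equals $n^{1/3}$.

Sections II and III give the model and the metric. Section IV presents the planner and the theorems, Section V evaluates the exponents, and Section VI concludes. All proofs are in the supplementary material at the end.

## II. System Model

### A. Ocean Subdomain

For $b\ge1$, a path is a point of $\mathcal O=[0,1]^b$. The nodes at depth $j$ of the ocean tree are the dyadic cubes of side $h_j=2^{-j}$, and playing a node means playing its center. The case $b=0$ denotes two paths, $\mathcal O=\{0,1\}$. Each is then a root and its own only child.

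### B. Vessel Context

Contexts lie in $[0,1]^d$, where $d\ge1$. In round $t\le n$, the planner sees $c_t$, selects $o_t$, and receives feedback in $[0,1]$. Given the past, the law of the feedback depends only on $(o_t,c_t)$ and has mean $\mu(o_t,c_t)$. An instance is *context-free* if $\mu$ does not depend on $c$.

### C. Predecision Model

The rounds are divided into *periods* of length $\tau\in\{1,\dots,n\}$, the last possibly shorter. At the start of each period, a *dispatcher* fixes all its contexts as a randomized function of past contexts, paths, and feedback. It cannot see the planner's private coins. The planner knows $n$ and $\tau$.

In [1], predecision involves a commander's judgment. We treat it as outside the planner's control and take the worst case. We call $n/\tau$ the number of redeployments.

## III. Performance Metric

### A. Lipschitz Condition

*Assumption 1 (Lipschitz Condition):* In the sup norm,
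$$|\mu(o,c)-\mu(o',c')|\le\|o-o'\|+\|c-c'\|.$$

This is stronger in $o$ than the local smoothness used in [1]. Our lower bound therefore also holds under local smoothness, while our upper bound uses Assumption 1.

### B. Regret Analysis

The regret is $\mathbb E\sum_{t\le n}[\max_o\mu(o,c_t)-\mu(o_t,c_t)]$. Let $R_1$ be its supremum over all pairs of an instance and a dispatcher, and let $R_0$ be the supremum with the instance context-free. Put
$$p=d+b,\qquad n_0=n^{(b+1)/(b+2)},\qquad n_1=n^{(p+1)/(p+2)}.$$
Constants depend only on $d$ and $b$, a tilde hides powers of $\ln n$, and $n$ is sufficiently large.

Taken separately, the minimax values of $R_0$ and $R_1$ are $n_0$ and $n_1$ up to logarithms [2], [3], [14]. We use the two standard facts behind the second value.

- Every planner has $R_1=\Omega(n_1)$. This follows by spreading the rounds evenly over about $n^{d/(p+2)}$ separated contexts and placing an independent hard instance of [13] at each.
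- The *fallback planner* has regret $\tilde O(n_1)$ against every dispatcher. It discretizes both spaces at scale $n_1/n$ and runs Exp3 [13] in each context cell with a common learning rate.

### C. Tradeoff Function

For a budget $B\in[n_0,n_1]$, define
$$\varepsilon_{\rm cell}=B^{-\frac1{p+1}},\qquad \varepsilon_{\rm probe}=\tau^{-\frac1{d+2}},\qquad \varepsilon_{\rm pair}=\max\Big\{\tau^{-\frac1d},\,(B\tau)^{-\frac1{d+2b+3}}\Big\},$$
$$F(B,\tau)=\max\big\{n_1,\ n\min\{\varepsilon_{\rm cell},\varepsilon_{\rm probe},\varepsilon_{\rm pair}\}\big\}.\tag{1}$$

## IV. Proposed Algorithm

### A. Description of the Main Algorithm

The planner pools all vessels and descends the ocean tree. Each completed level has a *monitor*, which checks whether the pooled estimates fit the arriving vessels. Set
$$J=\lceil\log_2(n/B)\rceil,\qquad q_j=h_J/h_j,\qquad\Lambda=C_0\ln n,$$
with $C_0$ a large constant. The target accuracy is $\varepsilon\ge n_1/n$, so $\varepsilon\ge B/n\ge h_J$.

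**Algorithm 1: Monitored Tree Search**

1. Let $A_0$ be the set of roots, and start phase $0$.
2. In every round, draw a private uniform label $j\in\{0,\dots,J-1\}$. If monitor $j$ is active, it may claim the round and play a node of $A_j$. Unclaimed rounds are *free*.
3. Phase $j<J$ uses free rounds to play each node of $A_j$ exactly $\lceil\Lambda/(h_jh_J)\rceil$ times, giving averages $\hat\mu_j(o)$. Let $A_{j+1}$ contain the children of the nodes with $\hat\mu_j(o)\ge\max_{A_j}\hat\mu_j-11h_j$. If $h_j\ge\varepsilon$, activate monitor $j$. Start phase $j+1$.
4. Phase $J$ plays any node of $A_J$ in all remaining free rounds.
5. At the first alarm of any monitor, switch permanently to the fallback planner.

### B. Description of the Auxiliary Algorithms

A run uses one of three monitor types. Write $h=h_j$, $q=q_j$, and $\hat\mu=\hat\mu_j$. Monitor $j$ considers only rounds with label $j$.

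*1) Cell Monitor (for $\varepsilon\ge\varepsilon_{\rm cell}$):* Divide the contexts into cells of side $h$. Claim each round with probability $q$ and play a uniform node of $A_j$. When a cell and a node $o$ have accumulated $w=\lceil\Lambda/h^2\rceil$ samples, raise an alarm if their average differs from $\hat\mu(o)$ by more than $2h$.

*2) Probe Monitor (for $\varepsilon\ge\varepsilon_{\rm probe}$):* Use the same cells and the same $w$. Within each period, group the rounds in each cell into consecutive blocks of $w$ rounds. When a block opens, claim all of it with probability $q$ and assign it one uniform node. Apply the same alarm rule to each completed claimed block. Random checks of this kind are used in nonstationary bandits [11].

*3) Pair Monitor (for $b=0$ and $\varepsilon_{\rm pair}\le\varepsilon<\varepsilon_{\rm cell}$):* Put
$$r=\sqrt{\varepsilon h},\qquad w=\lceil1/(B\varepsilon^2h)\rceil.$$
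Use $\lceil1/r\rceil^d$ equal cells and blocks of $2w$ rounds, formed and claimed as above. For a completed block claimed for $o$, let
$$U=(\bar y_1-\hat\mu(o))(\bar y_2-\hat\mu(o)),$$
where $\bar y_1,\bar y_2$ are the average feedback in its two halves. Put $U=0$ for unclaimed blocks. Raise an alarm when $\sum U>\Lambda qr^2n/w$.

The pair monitor is a quadratic test in the tradition of [12] and [5]. It multiplies only observations from the same period, so the dispatcher cannot use one factor to bias the other.

### C. Regret Analysis

After phase $j$, call a context $c$ *$j$-bad* if $|\mu(o,c)-\hat\mu_j(o)|>5h_j$ for some $o\in A_j$. Such an $o$ is a *witness*. Both lemmas concern the run in which alarms are recorded but ignored, which agrees with Algorithm 1 up to the first alarm.

*Lemma 1:* If $c$ is not $i$-bad for any $i<j$, then every path in a node of $A_j$ has regret at most $46h_j$ at $c$.

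Pooling is therefore costly only at bad contexts. The next lemma limits how often they can arrive unnoticed.

*Lemma 2:* Each monitor type, in its stated range, has the following properties.

(a) Monitor $j$ claims any given round with probability at most $q_j$.

(b) On a context-free instance, with probability $1-O(1/n)$, no context is bad and no alarm occurs.

(c) On every instance, the expected number of rounds with a $j$-bad context, from the activation of monitor $j$ through its first alarm, is $\tilde O(n\varepsilon/h_j)$.

*Theorem 1 (Upper Bound):* Under Assumption 1, for every $\tau$ and $B\in[n_0,n_1]$, Algorithm 1 can be tuned so that
$$R_0=\tilde O(B),\qquad R_1=\tilde O\big(\max\{n_1,\,n\min\{\varepsilon_{\rm cell},\varepsilon_{\rm probe}\}\}\big).$$
For $b=0$, it can be tuned so that $R_0=\tilde O(B)$ and $R_1=\tilde O(F(B,\tau))$.

The term $n\varepsilon_{\rm cell}$ is the rate obtained by corralling discretized planners [8], [9]. The other two terms measure the benefit of a slow dispatcher.

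*Theorem 2 (Lower Bound):* Under Assumption 1, for all $d\ge1$, $b\ge0$, $\tau$, and $B\in[n_0,n_1]$, every planner with $R_0\le B$ has $R_1=\tilde\Omega(F(B,\tau))$.

*Corollary 1 (Exact Tradeoff):* The optimal tradeoff is (1), up to logarithmic factors, if $b=0$, if $b\ge d$, or if $\tau\le B^{d/(p+1)}$.

*Corollary 2 (Redeployment Threshold):* Suppose that $b=0$ or $b\ge d$. A planner with $R_0=\tilde O(n_0)$ and $R_1=\tilde O(n_1)$ exists if and only if $n/\tau=\tilde O(n^\gamma)$, where
$$\gamma=\frac{\min\{d,4\}}{2d+4}\quad(b=0),\qquad\qquad\gamma=\frac b{p+2}\quad(b\ge d).$$
For $1\le b<d$, the condition $n/\tau=\tilde O(n^{b/(p+2)})$ is sufficient, and $n/\tau=\tilde O(n^{(b+2)/(p+2)})$ is necessary.

## V. Numerical Results

Table I evaluates the theorems at $B=n_0$, ignoring logarithms. It involves no simulation.

**TABLE I. Regret of the best planner that is optimal on context-free instances**

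| $d$ | $b$ | $R_1$ for short intervals | Holds for $\tau\le$ | Minimax $n_1$ | Redeployments tolerated |
|---|---|---|---|---|---|
| 1 | 0 | $n^{3/4}$ | $n^{1/2}$ | $n^{2/3}$ | $n^{1/6}$ |
| 2 | 0 | $n^{5/6}$ | $n^{1/3}$ | $n^{3/4}$ | $n^{1/4}$ |
| 4 | 0 | $n^{9/10}$ | $n^{2/5}$ | $n^{5/6}$ | $n^{1/3}$ |
| 8 | 0 | $n^{17/18}$ | $n^{4/9}$ | $n^{9/10}$ | $n^{1/5}$ |
| 1 | 1 | $n^{7/9}$ | $n^{2/3}$ | $n^{3/4}$ | $n^{1/4}$ |
| 8 | 1 | $n^{14/15}$ | $n^{8/15}$ | $n^{10/11}$ | between $n^{1/11}$ and $n^{3/11}$ |

The last row has the dimensions used in the experiments of [1].

For two paths, the threshold is not monotone in $d$. Below dimension four, the obstacle is noise in the pair statistic. Above it, the obstacle is that a period may contain no two sufficiently similar vessels.

## VI. Conclusion and Discussion

The redeployment interval has no effect on either minimax rate, but it decides whether one planner can attain both. We found the whole tradeoff, up to logarithms, for two paths and for $b\ge d$.

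For $1\le b<d$ and intermediate intervals, our bounds leave a gap. The pair monitor does not extend directly, because small variations on many paths can cancel the signal from one good path. We have also assumed that the planner knows the period boundaries.

## Supplementary Material

### A. Proof of Lemma 1

Let $\mu^*=\max_o\mu(o,c)$. The claim is trivial at level $0$. Suppose that a node of $A_i$ contains an optimal path and that $c$ is not $i$-bad. That node has estimate at least $\mu^*-6h_i$, and no estimate exceeds $\mu^*+5h_i$, so it survives.

The center of any survivor has true mean at least $\mu^*-(6+11+5)h_i$. Every path in it therefore has regret at most $23h_i=46h_{i+1}$. Induction completes the proof. ∎

### B. Proof of Lemma 2

Treat the part of a period remaining at activation as a period. Condition on everything before a period and on its contexts and labels. This fixes the monitor's blocks and their order of completion. The coins and feedback of different blocks are then independent, and so are the observations in a block given its coin and node. We reveal completed blocks in that order, period after period.

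Part (a) follows, since the claiming coins are independent of the period's contexts and labels.

On a context-free instance, Azuma's inequality gives
$$|\hat\mu_j(o)-\mu(o)|\le\sqrt{h_jh_J}\le h_j\tag{2}$$
for all $j$ and $o\in A_j$, with probability $1-O(1/n)$. No context is then bad.

For (c), it suffices to count bad rounds with label $j$, because fresh uniform labels make the full expected count $J$ times larger. Exceptional events of probability $O(1/n)$ contribute $O(1)$. Note that $|A_j|\le2h^{-b}$, and that a witness deviates by at least $4h$, with a fixed sign, throughout its cell.

*1) Cell and probe monitors.* With probability $1-O(1/n)$, every tested average is within $h$ of the average of its conditional means. With (2), this proves (b). It also shows that testing a witness in its cell raises an alarm.

For the cell monitor, fix one witness in each cell that has one. Through the first alarm, these receive at most $h^{-d}w$ samples in total. Each bad round gives such a sample with probability $q/|A_j|$. Thus $h$ times the expected count is
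$$O(h\cdot h^{-d}w|A_j|/q)=O(\Lambda nh^{-p}/B)=O(\Lambda n\varepsilon).$$

For the probe monitor, each completed block with a bad context is claimed for a witness with probability at least $q/|A_j|$. Such blocks contribute at most
$$hw|A_j|/q=O(\Lambda n\varepsilon^{-b}/B)=O(\Lambda n\varepsilon),$$
because $\varepsilon^{-b-1}\le n_0\le B$. There is at most one unfinished block per cell and period. These contribute
$$O(hwh^{-d}n/\tau)=O(\Lambda n\varepsilon^{-d-1}/\tau)=O(\Lambda n\varepsilon).$$

*2) Pair monitor.* Here $B\ge\sqrt n$ and $\varepsilon\ge n^{-1/3}$, so $B\varepsilon\ge1$ and $B^2\varepsilon^3\ge1$. Put $\theta=r^2w^2$ and $\Gamma=q\theta r^2n/w$. The definition of $w$ gives
$$r^2w\le2,\qquad\theta r^2\le4,\qquad\theta h^2\le4,\qquad\Gamma=nh_J\varepsilon^2hw\ge\tfrac12.$$
The alarm condition is $\theta\sum U>\Lambda\Gamma$.

In a claimed block, the factors of $U$ are independent and sub-Gaussian with variance proxy $s=1/(4w)$. Their means $\alpha,\beta$ satisfy $|\alpha-\beta|\le r$. Replacing each factor in turn by a Gaussian of variance $s$ can only increase $\mathbb Ee^{\pm\theta U}$. Since $\theta s\le1/2$, the Gaussian integral gives
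$$\mathbb Ee^{\pm\theta U}\le(1-\theta^2s^2)^{-1/2}\exp\frac{\pm\theta\alpha\beta+s\theta^2(\alpha^2+\beta^2)/2}{1-\theta^2s^2}.\tag{3}$$
The prefactor is at most $e^{\theta^2s^2}=e^{\theta r^2/16}$.

Under (2), we have $|\alpha|,|\beta|\le r$, so (3) gives $\mathbb Ee^{\theta U}\le e^{3\theta r^2}$. Including the claiming coin, $\mathbb Ee^{\theta U}\le e^{Cq\theta r^2}$. There are at most $n/w$ completed blocks. Ville's maximal inequality bounds the probability of a false alarm by $e^{-(\Lambda-C)\Gamma}$, which proves (b).

For a general instance, use
$$-\alpha\beta+\frac{\alpha^2+\beta^2}4=\frac{(\alpha-\beta)^2}2-\frac{\alpha^2+\beta^2}4$$
in (3) to obtain
$$\mathbb Ee^{-\theta U}\le\exp\big(\theta r^2-\theta(\alpha^2+\beta^2)/4\big).$$
For a witness, the right side is at most $e^{-7\theta h^2}$. Including the coin and the choice of path, there is a constant $c_0>0$ such that
$$\mathbb Ee^{-\theta U}\le\exp\big(Cq\theta r^2-c_0q\theta h^2\,\mathbb I\{\text{the block has a bad context}\}\big).$$

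Let $Z$ count the completed blocks with a bad context. With probability $1-e^{-\Lambda}$, at all times,
$$c_0q\theta h^2Z\le\theta\sum U+C\Gamma+\Lambda.$$
Through the first alarm, this gives $Z\le1+O(\Lambda n\varepsilon/(wh))$. These blocks contribute $2whZ=O(\Lambda n\varepsilon)$, since $wh\le1+1/(B\varepsilon^2)=O(n\varepsilon)$.

Unfinished blocks contribute
$$O\Big(\frac n\tau\,r^{-d}\Big(h+\frac1{B\varepsilon^2}\Big)\Big).$$
The second term is $O(n\varepsilon)$ because $r\ge\varepsilon$ and $B\tau\varepsilon^{d+3}\ge1$. For $d\ge2$, so is the first, because $hr^{-d}\le\varepsilon^{1-d}$ and $\tau\varepsilon^d\ge1$. For $d=1$, the condition $\varepsilon<\varepsilon_{\rm cell}$ gives $h\le1/(B\varepsilon^2)$, so the second term dominates. ∎

### C. Proof of Theorem 1

Apply Lemma 1 at the smallest bad level. A round that plays a node of $A_j$ then costs at most
$$46h_j+46\sum_{i<j}h_i\,\mathbb I\{c_t\text{ is }i\text{-bad}\}.$$

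Summed over rounds, the first term is $\tilde O(B)$ in expectation:

- Phases $j<J$ contribute $\tilde O(h_J^{-b-1})=\tilde O(B)$, since $B\ge n_0$.
- Phase $J$ contributes $O(nh_J)=O(B)$.
- Each monitor contributes $O(nq_jh_j)=O(B)$, by Lemma 2(a).

With Lemma 2(b), this proves $R_0=\tilde O(B)$.

In the second term, levels with $h_i<\varepsilon$ contribute $O(n\varepsilon)$. The others contribute $\tilde O(n\varepsilon)$ by Lemma 2(c). The fallback planner adds $\tilde O(n_1)$. Choose the monitor type that permits the smallest $\varepsilon\ge n_1/n$. ∎

### D. Proof of Theorem 2 for Two Paths

In both lower bounds, the feedback is $(1+y)/2$, where $y\in\{-1,1\}$ has mean $g=2\mu-1$. We use two elementary facts.

First, if $y$ has a hidden mean $G$ with $|G|\le1/2$, Bayes' rule gives
$$\big|\mathbb E[X\mid y]-\mathbb EX\big|=\frac{|\operatorname{Cov}(X,G)|}{1+y\,\mathbb EG}\le2|\operatorname{Cov}(X,G)|.\tag{4}$$
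Second, the Kullback–Leibler (KL) divergence of a sign with mean $z$ from a fair sign is at most $z^2$.

*1) Construction.* Let $\Delta=\kappa\min\{\varepsilon_{\rm cell},\varepsilon_{\rm pair}\}$ for a small constant $\kappa$. We may assume $\Delta>4000\,n_1/n$, since otherwise $R_1=\Omega(n_1)$ suffices. Put
$$N=\lceil240B/\Delta\rceil\le n/16,\qquad S=\lfloor1/(4\Delta)\rfloor^d,\qquad w=\lceil2\tau/S\rceil.$$
Then $N\Delta^2/S=O(\kappa)$. Also $N(w-1)\Delta^4=O(\kappa)$, because either $\Delta\le\kappa\tau^{-1/d}$ and $w=1$, or $B\tau\Delta^{d+3}\le\kappa$.

Path $0$ always has $g=\Delta/4$. Call a round on path $1$ *risky*. In the null instance, path $1$ has $g=0$.

For the alternative, place $S$ parallel segments in the context space at mutual distance at least $2\Delta$. Parametrize each by $x\in[-\Delta,\Delta]$. On segment $i$, path $1$ has $g=\xi_i-x$, with independent uniform $\xi_i\in\{-\Delta,\Delta\}$. The resulting $\mu$ is 1-Lipschitz and extends to the whole space by McShane's extension and truncation.

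Let $m_i$ be the posterior mean of $\xi_i$ under this prior. At a period start, call segment $i$ *live* if $|m_i|<\Delta/2$. The dispatcher spreads the period evenly over the live segments and uses the point $x=m_i$ on each. The same rule is used on the null instance.

Let $\sigma$ be the earliest of round $n$, the $N$th risky round, and the end of a period that leaves fewer than $S/2$ live segments. Later periods are arbitrary. Through $\sigma$, a segment receives at most $w$ rounds per period.

*2) The two laws are close.* Under the alternative, each $m_i$ is a martingale. It changes only in risky rounds on segment $i$, and by (4) its steps are at most $v=2\Delta^2$.

In a risky round, the predictive mean of $y$ is the change in $m_i$ since the period began. This is zero at the first visit. At each of the at most $w-1$ other visits, its second moment through $\sigma$ is at most $v^2$ times the expected number of risky rounds on that segment in that period through $\sigma$. By the chain rule, the KL divergence of the stopped alternative law from the null law is at most
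$$(w-1)v^2N=O(\kappa).$$

*3) Regret.* A risky round costs $\Delta/8$ on the null instance. Since $R_0\le B$, the null probability of $N$ risky rounds is at most $1/30$. By Pinsker's inequality, the alternative probability of reaching $N$ by time $\sigma$ is at most $2/30$ for small $\kappa$.

Moreover, $\mathbb E\sum_im_i(\sigma)^2\le v^2N$. The probability of stopping with too few live segments is therefore at most $32N\Delta^2/S\le1/30$. Hence $\mathbb P(\sigma=n)\ge9/10$.

Let $W$ count the rounds on segments with $\xi_i=\Delta$, in periods that start by time $\sigma$. At a period start, every live segment has this sign with posterior probability at least $1/4$. Thus $\mathbb EW\ge9n/40$ and $\mathbb E[W\,\mathbb I\{\sigma=n\}]\ge n/8$.

In each such round, path $0$ costs at least $\Delta/8$. The average regret is therefore at least $(\Delta/8)(n/8-N)\ge n\Delta/128$, and some choice of signs attains this value. ∎

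### E. Proof of Theorem 2 for a Continuum of Paths

A single slope cannot cancel the posterior means of many subdomains at once. We instead use four layers of small random perturbations, among which the dispatcher selects.

*1) Parameters.* Let $\lambda=\ln n$ and
$$\Delta=\lambda^{-2}\min\{\varepsilon_{\rm cell},\varepsilon_{\rm probe},\varepsilon_{\rm pair}\}.$$
We may assume $\Delta\ge\lambda n_1/n$, since otherwise $R_1=\Omega(n_1)$ suffices. Put
$$K=\lfloor1/(2\Delta)\rfloor^b-1,\quad S=\lfloor1/(3\Delta)\rfloor^d,\quad N=\lceil16B/\Delta\rceil,\quad w=\lceil2\tau/S\rceil,\quad v=16\Delta^2/K.$$
Then $K$ grows polynomially in $n$, $SK\le n$, and $N=o(n)$. The three terms defining $\Delta$ give, respectively,
$$\frac{N\Delta^2}{SK}=O(\lambda^{-6}),\qquad w\Delta^2=O(\lambda^{-6}),\qquad N(w-1)v^2=O(\lambda^{-12}).\tag{5}$$
For the last bound, either $w=1$ or $B\tau\Delta^{d+2b+3}\le\lambda^{-12}$.

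Further, let
$$u_{\max}=\frac K{\Delta^2\lambda^5},\qquad D=\lceil u_{\max}^{1/4}\rceil,\qquad M=\lceil\lambda^2\rceil,\qquad\rho_k=2\lambda^2vD^{(5-k)/2}\quad(1\le k\le4).$$
Since $\rho_1=O(\Delta/\sqrt{K\lambda})$, we have $\sum_k\rho_k\le\Delta/\sqrt K$.

*2) Instances.* Choose $K+1$ tents $\phi_a(o)=(1-\|o-o_a\|/\Delta)_+$, $0\le a\le K$, that are positive on disjoint sets. Set
$$g(o,c)=\tfrac\Delta2\phi_0(o)+\sum_{a=1}^K\phi_a(o)\delta_a(c).$$
Assumption 1 holds if each $\delta_a$ is 2-Lipschitz and bounded by $2\Delta$. A round is *risky* if $\phi_a(o_t)>0$ for some $a\ge1$. The null instance has $\delta=0$, and a risky round there costs $\Delta/4$.

For the alternative, take $S$ context cells of side $\Delta$ at mutual distance at least $2\Delta$. Each has independent variables $\xi_1,\dots,\xi_K\sim\mathrm{Bernoulli}(1/K)$. Put $\delta^{(0)}_a=\Delta(\xi_a-1/K)$.

For $d=1$, use only the center of each cell, put $\delta=\delta^{(0)}$ there, and omit all layers and renewals below.

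For $d\ge2$, put $Q=2\lceil(DM)^{1/d}\rceil\le4\sqrt{DM}$ and build a tree of depth four in each cell. Each cube has $DM$ children, smaller by the factor $Q$ and separated by at least their side length. The children are arranged in $D$ *slots* of $M$ candidates. Each child carries an independent uniform vector in $\{-1,1\}^K$. At the center of a leaf with ancestral vectors $e_1,\dots,e_4$, define
$$\delta^{(k)}=\delta^{(0)}+\sum_{i=1}^k\rho_ie_i,\qquad\delta=\delta^{(4)}.$$

Two leaves that first separate at depth $k$ are at distance at least $\Delta Q^{-k}$. Their values of $\delta_a$ differ by at most $8\rho_k\le8\Delta K^{-1/2}D^{-(k-1)/2}$. The ratio is $O(M^2\sqrt{D/K})=o(1)$, because $D=O(K^{3/4})$.

In both cases, each $\delta_a$ is bounded by $2\Delta$ and is 2-Lipschitz on the points used. Extend it to the whole context space with these bounds.

*3) An ideal experiment.* We first draw the sign vectors only when they are needed. Step 7 removes this idealization.

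Each cell has a current leaf and a clock
$$u=\#\{\text{risky rounds in the cell}\}+\Delta^{-2}\,\#\{\text{audits in the cell}\}.$$
The *public history* consists of contexts, paths, feedback, audit results, and candidate indices. Given this history, write $\pi_a=\mathbb E\xi_a$ and $m^{(k)}=\mathbb E\delta^{(k)}$ for the cell under discussion.

To *renew layer $k$*, take the next unused slot under the current cube of depth $k-1$. Select candidate $i\le M$ with probability proportional to $2^{-i}$. Independently give it a hidden vector of independent signs with mean vector
$$z=-m^{(k-1)}/\rho_k.$$
This makes $m^{(k)}=0$. Step 4 shows that $z$ is a valid mean vector.

Initially, all cells are live, and layers $1,\dots,4$ are renewed in order with $z=0$. In each period, spread the rounds evenly over the current leaves of the live cells. At the end of the period, do the following in each live cell.

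- *Audit* each previously unaudited $a$ with $|\pi_a-1/K|\ge1/(2K)$, by revealing $\xi_a$.
- Retire the cell if an audit reveals a $1$ or if $u\ge u_{\max}$.
- Otherwise, find the smallest $k\ge1$ for which $\lfloor u/D^{4-k}\rfloor$ changed during the period, if there is one. Renew layers $k,\dots,4$ in order.

Any risky round or audit forces a renewal of layer $4$ in a surviving cell. Thus $m^{(4)}=0$ at every period start. No cube needs more than $D$ slots, since $\lfloor u/D^{4-k}\rfloor$ takes at most $D$ values while $\lfloor u/D^{5-k}\rfloor$ is unchanged.

Given the public history, the hidden variables of different pairs (cell, $a$) are independent. Indeed, each observation and audit involves one pair, and each renewal has a product law.

For each pair, list the increments of $\pi_a$ and of each $m_a^{(k)}$ in that pair's risky rounds. A *failure* occurs if $\ell$ consecutive terms of a list sum in absolute value to more than $\lambda\sqrt\ell\,v/\Delta$ for $\pi_a$, or to more than $\lambda\sqrt\ell\,v$ for $m_a^{(k)}$.

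Let $\sigma$ be the earliest of round $n$, the $N$th risky round, a failure, and a period end that leaves fewer than $S/2$ live cells. The procedure stops at $\sigma$, and later periods are arbitrary.

*4) The renewals are valid.* Before failure, a cell receives at most $w$ rounds per period. By (5), every unaudited subdomain of a live cell satisfies
$$1/(4K)\le\pi_a\le2/K.\tag{6}$$
Subdomains with a negative audit have $\pi_a=0$. Consequently,
$$\operatorname{Var}\delta_a^{(k)}\le6\Delta^2/K,\qquad|\operatorname{Cov}(\xi_a,\delta_a)|\le4\Delta\pi_a.$$
By (4), the listed increments through $\sigma$ are martingale differences bounded by $v$ for $m_a^{(k)}$ and by $v/\Delta$ for $\pi_a$. Azuma's inequality and a union bound give failure probability $O(n^3e^{-\lambda^2/2})=o(1)$.

A negative audit changes only coordinate $a$ of $m^{(k)}$, by at most $4\Delta\pi_a\le v/\Delta$. Each coordinate is audited at most once.

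Consider the coarsest layer $k$ renewed at a period end. The vector $m^{(k-1)}$ was zero at the last renewal of layer $k-1$, or initially if $k=1$. Renewals of finer layers do not change it. Since that time there have been $\ell$ risky rounds and $s$ audits, with $\ell+s/\Delta^2<D^{5-k}$. Therefore,
$$\|m^{(k-1)}\|_2\le\lambda v\sqrt\ell+(v/\Delta)\sqrt s\le\rho_k/\lambda.$$
The subsequent finer renewals use $z=0$. Hence every renewal has
$$\|z\|_2\le1/\lambda.\tag{7}$$

*5) Few cells retire.* Freeze each $\pi_a$ just before its audit. The frozen process is a martingale starting at $1/K$. Summing second moments through $\sigma$ gives
$$\mathbb E\,\#\{\text{audits}\}\le(2K)^2N(v/\Delta)^2=O(N\Delta^2).$$
Each audit is positive with probability at most $2/K$, and the expected sum of all clocks is $O(N)$. By (5), the expected number of retired cells is
$$O(N\Delta^2/K+N/u_{\max})=O(S/\lambda).$$
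The probability of stopping with too few live cells is therefore $o(1)$.

*6) Regret in the ideal experiment.* On the null instance, use a dispatcher that computes the same posteriors from the observed history. It simulates each audit as $\mathrm{Bernoulli}(\pi_a)$ and draws candidate indices with the same law. The two laws of the public history then differ only in the conditional feedback of risky rounds.

For $d\ge2$, the ideal predictive mean in such a round is at most $\lambda v\sqrt{w-1}$ in absolute value, because $m^{(4)}=0$ at the period start. The stopped KL divergence is at most $N\lambda^2v^2(w-1)=o(1)$ by (5).

For $d=1$, the predictive mean is at most $\Delta/K$ in absolute value by (6). The divergence is then $O(B\Delta^{2b+1})=o(1)$, because $2b+1\ge p+1$.

Since $R_0\le B$, the null probability of $N$ risky rounds is at most $1/4$. Pinsker's inequality and Steps 4 and 5 now give $\mathbb P(\sigma=n)\ge3/4-o(1)$ in the ideal experiment.

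A live cell has at most $u_{\max}\Delta^2\le K/2$ audited subdomains. By (6) and independence, it has some $\xi_a=1$ with posterior probability at least $1-e^{-1/8}>1/10$. This also holds given the planner's current choice.

Let $W$ count the nonrisky rounds through $\sigma$ in cells with some $\xi_a=1$. Then
$$\mathbb EW\ge\tfrac1{10}(n-N)\,\mathbb P(\sigma=n)=\Omega(n).$$
Each such round costs at least $\Delta/8$, since $\delta_a\ge3\Delta/4$ and the played path has $g\le\Delta/2$.

*7) Fixing the instance in advance.* Now draw all variables as in Step 2, before play begins. The dispatcher knows them and performs audits truthfully. It continues to compute $\pi$, $m$, and $z$ by the formulas of the ideal experiment.

It implements renewals by rejection sampling. Let $\nu_z$ be the desired product law, and let $L(e)=\prod_a(1+z_ae_a)$ be its density relative to the uniform law. The dispatcher examines the slot's candidates in order and accepts each with probability $\min\{1,L(e)/2\}$. If none is accepted, it takes the first.

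Each trial succeeds with probability at most $1/2$. Therefore, the probability of selecting index $i$ and vector $e$ is at least
$$2^{-i}\nu_z(e)\,\mathbb I\{L(e)\le2\}.$$
The total variation distance from an ideal renewal is thus at most $2^{-M}+\nu_z(L>2)$. Since $\ln L(e)\le\langle z,e\rangle$, Hoeffding's inequality and (7) bound this distance by $e^{-\Omega(\lambda^2)}$.

Every renewal uses an unexamined slot, rejected candidates are never visited, and there are at most $4(n+S)$ renewals. The real and ideal experiments can therefore be coupled so that their public histories and their $\xi$ variables agree with probability $1-o(1)$.

Since $W\le n$, the real experiment also has $\mathbb EW=\Omega(n)$. Some fixed instance, with its dispatcher, consequently has regret $\Omega(n\Delta)=\tilde\Omega(F(B,\tau))$. ∎

### F. Proof of the Corollaries

Multiplying $B$ by a power of $\ln n$ changes $F$ by at most a power of $\ln n$. For $b=0$, Theorems 1 and 2 therefore match directly.

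For $b\ge d$, the identity $\varepsilon_{\rm cell}^{p+1}\varepsilon_{\rm probe}^{d+2}=1/(B\tau)$ gives
$$\min\{\varepsilon_{\rm cell},\varepsilon_{\rm probe}\}\le(B\tau)^{-1/(2d+b+3)}\le\varepsilon_{\rm pair}.$$
If $\tau\le B^{d/(p+1)}$, then $\varepsilon_{\rm cell}\le\tau^{-1/d}\le\varepsilon_{\rm pair}$. In both cases, the pair term can be omitted from (1). This proves Corollary 1.

For Corollary 2, take $B=n_0$ up to logarithms. Then $\varepsilon_{\rm cell}$ exceeds $n_1/n$ by a power of $n$.

For $b=0$, we have $\varepsilon_{\rm pair}\le\varepsilon_{\rm probe}$, because $B\ge\sqrt n$. The condition is therefore $\varepsilon_{\rm pair}=\tilde O(n_1/n)$, or equivalently
$$\tau=\tilde\Omega\big(\max\{n^{d/(d+2)},\ n^{(d+4)/(2d+4)}\}\big).$$

For $b\ge d$, the condition is $\varepsilon_{\rm probe}=\tilde O(n_1/n)$, that is, $\tau=\tilde\Omega(n^{(d+2)/(p+2)})$. By Theorem 1, this is sufficient in all dimensions.

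Finally, $\min\{\varepsilon_{\rm probe},\varepsilon_{\rm pair}\}\ge\tau^{-1/d}$, so Theorem 2 always requires $\tau=\tilde\Omega(n^{d/(p+2)})$. ∎
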